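# Computing in superposition with ReLU networks: optimal width and a sharp capacity threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks can represent many more features than they have neurons, but how many such features they can compute with is not known exactly. We consider the standard Boolean model of this question. A few of $m$ features are active, the network receives the sum of their embeddings, and it must produce the outputs of a prescribed layer of gates in the same format. Adler and Shavit proved that pairwise ANDs need $\Omega(\sqrt{m\log m})$ neurons at bounded precision, and that $O(\sqrt m\log m)$ suffice. We give three results. First, we close this gap: the optimal width at sufficiently large constant depth is $\Theta(\sqrt{m\log m})$, for all gates of bounded fan-in. For real weights it is $\Theta(\sqrt m)$. Second, we find the exact constant for deep networks. With $L$ layers of width $n$, integer weights in $[-B,B]$ and conjunctions of $k$ features, the threshold is $m\log m/(Ln^2)=\log(2B+1)/k$. Third, this threshold does not depend on the number $s=m^{o(1)}$ of simultaneously active features, provided the depth exceeds a fixed power of $s$. Linear networks, in contrast, need width $\Omega(s\sqrt m)$. Our networks are exact on every sparse input, so they can be composed without accumulating errors.

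## 1 Introduction

Much of mechanistic interpretability rests on the hypothesis that networks store sparse features in *superposition*, as nearly orthogonal directions that outnumber the neurons (Elhage et al., 2022). Storing features in this way is cheap, since the dimension need only grow polylogarithmically with their number. Computing with them is more expensive, because the weights must also record which features depend on which.

Hänni et al. (2024) and Adler and Shavit (2024) formalised the question for sparse Boolean circuits. Hänni et al. emulate circuits with $m$ gates per layer at width $\widetilde O(m^{2/3})$. Adler and Shavit compute $m$ pairwise ANDs on very sparse inputs with $O(\sqrt m\log m)$ neurons and $O(m\log^2m)$ parameters. They also prove that $\Omega(\sqrt{m\log m})$ neurons and $\Omega(m\log m)$ parameters are necessary at constant depth and precision. The number of features that $n$ neurons can compute was thus placed between $n^2/\log^2n$ and $n^2/\log n$.

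The lower bound only counts the bits needed to describe the gates. It ignores the interference between features that pass through the same weights at the same time. We ask whether this interference has an unavoidable cost.

**Our main contribution** is a construction in which interference costs nothing to leading order: almost every bit of every weight stores a bit of the circuit. In detail:

1. **Optimal width.** We close the gap left by Adler and Shavit, and determine the order of the optimal width at every weight precision, including real weights (Corollary 1).
2. **Sharp capacity.** For deep networks we determine the capacity, including its constant, and show that it is independent of the sparsity (Corollary 2).
3. **General circuits.** The construction handles all gates of bounded fan-in, any fan-out and worst-case sparse inputs. One set of embeddings serves all circuits (Theorem 1).
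4. **Mechanism.** We prove that linear networks must pay for interference, and explain how nonlinear networks avoid it (Section 3).

### Further related work

**Representing features.** Garg et al. (2026) ask how many sparse features can be read linearly from a representation. Li et al. (2026) obtain sharp dimension thresholds for evaluating threshold gates on a superposed state. These capacities are exponential, and concern what a representation retains rather than what fits in the weights. Shi et al. (2026) survey both questions.

**Factual recall.** With one active feature, our task becomes the storage of a table in a network; see Nichani et al. (2024) and Garcia et al. (2026). There the network answers one query per forward pass. Our difficulty is to answer many queries in the same pass without storing the table more than once.

**Circuit synthesis and batch codes.** Threshold circuits can store a table with about the square root of its size in gates (Nechiporuk, 1964; Lupanov, 1973). Uhlig (1974) showed that a hard Boolean function can be evaluated on many inputs at almost the cost of one. The batch codes of Ishai et al. (2004) develop a related idea. We use the lifted codes of Guo et al. (2013), which Holzbaur et al. (2020) studied as batch codes. What we add is a way to use almost all entries of consecutive ReLU layers as one addressable memory, and a constant-depth reduction from superposed computation to such memories that wastes almost no space.

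## 2 A Boolean model of computation in superposition

**Layers of rules.** Features are indexed by $[m]=\{0,\dots,m-1\}$. An input is a set $x\subseteq[m]$ of active features. A *rule* is a triple $(A,N,j)$, where $j\in[m]$ and $A,N\subseteq[m]$ are disjoint, with $A\neq\emptyset$ and $|A|+|N|\le k$. The rule *fires* on $x$ if $A\subseteq x$ and $N\cap x=\emptyset$.

Let $\mathcal F_{m,k}$ be the class of sets of at most $m$ rules. For $F\in\mathcal F_{m,k}$, let $F(x)$ be the set of targets $j$ of the rules that fire on $x$. We call $x$ *$s$-sparse for $F$* if $|x|\le s$ and at most $s$ rules fire on it.

This class contains the permutations ($k=1$) and the pairwise ANDs ($k=2$) of Adler and Shavit. It also covers any $m$ gates of fan-in $k$ that vanish on the zero input: use one rule per satisfying assignment and replace $m$ by $2^km$. Exactly one rule then fires for each active gate.

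**Networks.** Let $\mathcal N(n,L,B)$ be the set of compositions of $L$ maps $z\mapsto\mathrm{ReLU}(Wz+b)$ on $\mathbb R^n$, with all weights and biases in $\{-B,\dots,B\}$.

**The superposition problem.** Embeddings $e_i\in\mathbb R^n$ and readouts $r_j\in\mathbb R^n$ are fixed before $F$ is chosen. Otherwise a permutation could be computed just by renaming the readouts. Write $e(x)=\sum_{i\in x}e_i$. A network $\Psi$ *computes $F$ in superposition* if, for every $s$-sparse $x$,
$$
F(x)=\{j:\langle r_j,\Psi(e(x))\rangle>1/2\}.
$$
It computes $F$ *exactly* if
$$
\Psi(e(x))=e(F(x))\quad\text{for every $s$-sparse }x,
$$
and the embeddings and readouts satisfy
$$
\big|\langle r_j,e(y)\rangle-\mathbf 1_{\{j\in y\}}\big|\le1/4\quad\text{for all $j$ and all }|y|\le s. \tag{1}
$$
Our lower bounds for ReLU networks hold for the first notion, and our upper bounds for the second. Exact networks can be concatenated, so they emulate sparse circuits of any depth.

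## 3 Mechanistic insights into interference

The simplest way to compute in superposition is a linear map. The errors of the active features then add up, and no choice of embeddings avoids the resulting cost.

**Proposition 1 (Linear networks).** *Let $m\ge8$ and $2\le s\le\sqrt m$, and fix any embeddings and readouts. Suppose that for at least half of the permutations $\pi$ of $[m]$ there is a real matrix $W$ such that*
$$
\big|\langle r_j,We(x)\rangle-\mathbf 1_{\{j\in\pi(x)\}}\big|\le1/4\quad\text{for all $j$ and all }|x|\le s.
$$
*Then $n\ge s\sqrt m/5$.*

Our networks work differently. A small group of *control* neurons recovers the list of active features. For each of the at most $s^k$ relevant subsets $A$ of this list, the network looks up the rules with positive part $A$. The remaining neurons form the memory.

A weight matrix can be read by activating one input neuron and observing the resulting column. Two simultaneous reads would add their columns. Giving each query a private copy of the memory would prevent this, but would multiply the size by $s^k$. We instead split the memory into *banks* and add a few parity banks. Every entry can then be recovered from many different sets of banks, and the control neurons assign disjoint sets to the different queries.

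Since each bank is read only once, it can span many consecutive layers. A neuron acts as an address line on some inputs and as a data line on others. This is why almost all weights can hold data.

## 4 Sharp capacity thresholds

### 4.1 Achievability and impossibility

**Theorem 1 (Achievability).** *For every $k\ge1$ and $\varepsilon>0$ there is a constant $C$ with the following property. Let $m,s\ge2$, $B\ge1$, $L\ge C$ and $n\ge(sB\lceil\log_2m\rceil)^C$, and suppose that*
$$
Ln^2\log(2B+1)\ \ge\ (1+\varepsilon)\Big(1+\frac{Cs^{k+\varepsilon}}{L}\Big)\,k\,m\log m. \tag{2}
$$
*Then every $F\in\mathcal F_{m,k}$ is computed exactly by a network in $\mathcal N(n,L,B)$. Up to padding with zeros, the embeddings and readouts depend only on $m$ and $s$.*

Let $\mathcal A_{m,k}\subset\mathcal F_{m,k}$ consist of the layers $\{(A_j,\emptyset,j):j\in[m]\}$ in which the $A_j$ are distinct $k$-sets. Part (a) below is the counting argument of Adler and Shavit, with its constant retained.

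**Theorem 2 (Impossibility).** *Let $s\ge k$ and $m\ge2k$, and fix any embeddings and readouts. The fraction of $\mathcal A_{m,k}$ that can be computed in superposition is at most $\exp(T-km\log m+O_k(m))$, where*

*(a) $T=Ln(n+1)\log(2B+1)$ for networks in $\mathcal N(n,L,B)$;*

*(b) $T=O_k(L^2n^2\log m)$ for networks with real weights and $n,L\le m$.*

We prove Theorem 1 in Appendix A. Theorem 2 and Proposition 1 are proved in Appendix B.

### 4.2 Constant depth

**Corollary 1 (Optimal width).** *Fix $k$, a sparsity $s\ge\max(k,2)$ and a sufficiently large depth $L$. The least width at which all of $\mathcal F_{m,k}$ can be computed in superposition is*
$$
\Theta\left(\sqrt{\frac{m\log m}{\log(1+\min\{B,m\})}}\right),
$$
*uniformly in $B\ge1$. For real weights it is $\Theta(\sqrt m)$. The same holds for $\mathcal A_{m,k}$.*

*Proof.* Apply Theorem 1 with $\varepsilon=1$ and weight bound $\min\{B,\lfloor m^{1/(4C)}\rfloor\}$. Its side condition then asks only for a width that is $o(\sqrt m)$, and (2) gives the upper bound. For the lower bound, use Theorem 2(a) when $B\le m$ and Theorem 2(b) otherwise. ∎

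At bounded precision, $n$ neurons therefore compute $\Theta(n^2/\log n)$ features, and weights in $\{-1,0,1\}$ suffice. For growing sparsity $s\le m^{1/(4C)}$, Theorem 1 gives constant depth and width $O(s^{(k+\varepsilon)/2}\sqrt{m\log m})$.

### 4.3 Deep networks

**Corollary 2 (Sharp capacity).** *Fix $k$, $B$ and $\delta>0$. Let $m,L\to\infty$ with $\max(k,2)\le s=m^{o(1)}$, $L\ge s^{k+\delta}$, $n\ge m^\delta$ and $m\log m/(Ln^2)\to\alpha$. Set*
$$
\alpha_c=\frac{\log(2B+1)}{k}.
$$
*If $\alpha<\alpha_c$, then eventually every $F\in\mathcal F_{m,k}$ can be computed exactly. If $\alpha>\alpha_c$, only a vanishing fraction of $\mathcal A_{m,k}$ can be computed in superposition, whatever the embeddings and readouts.*

*Proof.* For every fixed $\varepsilon<\delta$ we have $s^{k+\varepsilon}/L\to0$ and $(sB\lceil\log_2m\rceil)^C=m^{o(1)}$. Apply Theorem 1 with $\varepsilon$ small enough, and Theorem 2(a). ∎

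**Remark 1 (Scope).** The constant $C$ is large and we have not optimised it. As in earlier constructions, the embeddings are chosen by the designer. The input and output are linear superpositions, but the intermediate layers need not be.

## 5 Outlook and open questions

When $s$ grows and the depth is much smaller than $s^k$, we do not know whether the factor $1+Cs^{k+\varepsilon}/L$ in (2) can be removed. A lower bound there would need an argument beyond counting. The smallest depth at which Corollary 1 holds is also open. Finally, our results concern the existence of weights, and do not say whether training finds comparably efficient solutions.

## References

- L. Adleman. Two theorems on random polynomial time. *FOCS*, 1978.
- M. Adler and N. Shavit. On the complexity of neural computation in superposition. arXiv:2409.15318, 2024.
- P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
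- B. Bollobás. On generalized graphs. *Acta Math. Acad. Sci. Hungar.*, 1965.
- A. Chandra, L. Stockmeyer and U. Vishkin. Constant depth reducibility. *SIAM J. Comput.*, 1984.
- G. Cormode and S. Muthukrishnan. What's hot and what's not: tracking most frequent items dynamically. *ACM Trans. Database Syst.*, 2005.
- N. Elhage et al. Toy models of superposition. arXiv:2209.10652, 2022.
- R. Garcia, J. Liu, R. Junkins, S. Eyuboglu, A. Rudra and C. Ré. MLPs are Hebbians: constructing efficient fact-storing MLPs for Transformers. arXiv:2607.10034, 2026.
- N. Garg, J. Kleinberg and K. Peng. How many features can a language model store under the linear representation hypothesis? Preprint, 2026.
- A. Giorlandino, S. Goldt and A. Maillard. Factual recall in linear associative memories: sharp asymptotics and mechanistic insights. arXiv:2605.10795, 2026.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
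- A. Guo, S. Kopparty and M. Sudan. New affine-invariant codes from lifting. *ITCS*, 2013.
- K. Hänni, J. Mendel, D. Vaintrob and L. Chan. Mathematical models of computation in superposition. arXiv:2408.05451, 2024.
- W. Hesse, E. Allender and D. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *J. Comput. Syst. Sci.*, 2002.
- L. Holzbaur, R. Polyanskaya, N. Polyanskii and I. Vorobyev. Lifted Reed–Solomon codes with application to batch codes. *ISIT*, 2020.
- Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai. Batch codes and their applications. *STOC*, 2004.
- W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory*, 1964.
- X. Li, L. Lin, D. Shi, J. Jiang, J. Gao and A. Han. The ball and the box: two geometries of computation in superposition. arXiv:2610.11744, 2026.
- O. Lupanov. On the synthesis of circuits of threshold elements. *Problemy Kibernetiki*, 1973.
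- E. Nechiporuk. On the synthesis of networks from threshold elements. *Problemy Kibernetiki*, 1964.
- E. Nichani, J. Lee and A. Bietti. Understanding factual recall in Transformers via associative memories. arXiv:2412.06538, 2024.
- R. Pagh. Low redundancy in static dictionaries with constant query time. *SIAM J. Comput.*, 2001.
- J. Schmidt, A. Siegel and A. Srinivasan. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.*, 1995.
- D. Shi, X. Li, A. Han and J. M. Hernández-Lobato. Feature superposition in neural networks: from theory to practice. arXiv:2609.06862, 2026.
- D. Uhlig. On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. *Math. Notes*, 1974.

## Appendix A. Proof of achievability

### A.1 Setting and conventions

**Setting.** Fix $k$ and $\varepsilon$, and let $0<\eta<\min\{\varepsilon/k,1/10\}$ be sufficiently small in terms of $\varepsilon$. Put
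$$
\ell=\lceil\log_2m\rceil,\qquad\Lambda=sB\ell\ge2.
$$
Constants depend only on $k$ and $\eta$, and those in $O(\eta)$ are absolute. We call a quantity *small* if it is at most $\Lambda^c$ for a constant $c$. The constant $C$ of Theorem 1 is chosen last.

The main case is $n<m^2$. There $\Lambda^C\le n<m^2$. By taking $C$ large, we may therefore assume in this case that $m$ is as large as we wish, and that
$$
\text{each small quantity below is at most }\min\{\eta n,\ m^\eta\}. \tag{3}
$$

**Organisation.** Section A.2 constructs the control neurons and the embeddings. Section A.3 packs the rules into a table, Section A.4 separates simultaneous queries, and Section A.5 stores data in the weights. Section A.6 assembles the network.

### A.2 Preliminaries

A *control computation* is a circuit of constant depth and small size, made of NOT gates and gates $\mathbf 1_{\{b_1+\dots+b_r\ge\theta\}}$. We use the following standard fact (Chandra et al., 1984; Hesse et al., 2002). Comparison, counting, sorting, iterated addition, iterated multiplication and division with remainder of binary integers have such circuits, of constant depth and of size polynomial in the input length.

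**Lemma 1 (Control neurons).** *Every control computation is carried out exactly by a ReLU network of constant depth and small width, with weights and biases in $\{-1,0,1\}$. So is the conversion, in either direction, between a small nonnegative integer held in one neuron and its binary digits.*

*Proof.* For integers $z$ and $\theta$,
$$
\mathbf 1_{\{z\ge\theta\}}=\mathrm{ReLU}(z-\theta+1)-\mathrm{ReLU}(z-\theta).
$$
This simulates a gate in two layers. The constant $\theta$ is supplied by $\theta$ neurons of constant value one, and repeated wires by duplicated neurons. Negation is $\mathrm{ReLU}(1-b)$. Nonnegative values are carried to later layers with weight one.

The same identity turns a small integer into unary digits, and summing unary digits turns them back. Conversion between unary and binary is a control computation. ∎

Our embeddings combine the code of Kautz and Singleton (1964) with the bit tests of Cormode and Muthukrishnan (2005).

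**Lemma 2 (Embeddings).** *There are embeddings in $\{0,1\}^D$, with $D=O(s^2\ell^3)$, and readouts satisfying (1), such that networks as in Lemma 1 can:*

*(a) turn $e(x)$ into a list of the elements of $x$, padded to length $s$, whenever $|x|\le s$;*

*(b) turn a list of features of small length, with repetitions and blanks, into $e(y)$, where $y$ is the set of features listed.*

*Proof.* Choose a prime $P\in[4s\ell,8s\ell]$. If $i$ has binary digits $i_0,\dots,i_{\ell-1}$, let $\varphi_i(u)=\sum_\beta i_\beta u^\beta$ over $\mathbb F_P$. Define
$$
e_i(u,v,\beta,b)=\mathbf 1_{\{\varphi_i(u)=v,\ i_\beta=b\}},\qquad u,v\in\mathbb F_P,\quad 0\le\beta<\ell,\quad b\in\{0,1\}.
$$
Distinct polynomials $\varphi_i$ agree at fewer than $\ell$ points. Hence $\|e_i\|^2=P\ell$ and $0\le\langle e_i,e_j\rangle\le\ell^2$ for $i\ne j$. The readouts $r_j=e_j/(P\ell)$ therefore satisfy (1).

Call a cell $(u,v)$ *pure* if, for each $\beta$, exactly one of the two coordinates $e(x)(u,v,\beta,b)$ is nonzero. This happens precisely when a single $i\in x$ has $\varphi_i(u)=v$, and the nonzero coordinates then spell out $i$. Since $s\ell<P$, every $i\in x$ appears in a pure cell. Reading the pure cells, removing duplicates and sorting proves (a).

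For (b), remove duplicates, compute the bits of each $e_j$ by polynomial evaluation, and add them coordinatewise. ∎

### A.3 A table of optimal size

Call $A$ the *key* of the rule $(A,N,j)$. Discard every rule that fires on no $s$-sparse input. Here and below, sparsity refers to the original $F$, so the required outputs do not change. The next lemma is a variant of the set-pair inequality of Bollobás (1965).

**Lemma 3 (Rules sharing a key).** *At most $R=4s^k$ of the remaining rules have any given key.*

*Proof.* For each remaining rule $\tau=(A,N_\tau,j_\tau)$ with key $A$, choose an $s$-sparse input $x_\tau$ on which it fires. Let $Y$ contain each feature independently with probability $1/s$. The event
$$
\mathcal E_\tau=\{N_\tau\subseteq Y,\ x_\tau\cap Y=\emptyset\}
$$
has probability at least $s^{-(k-1)}(1-1/s)^s\ge s^{-(k-1)}/4$.

If $\mathcal E_\tau$ and $\mathcal E_\sigma$ both hold, then $\sigma$ fires on $x_\tau$. So at most $s$ of these events hold at once, and their probabilities sum to at most $s$. ∎

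A rule names up to $k+1$ features. We store only about $k$ of them, and let the position of the rule in the table determine the rest. This device is known as quotienting; see Pagh (2001).

**Lemma 4 (Table).** *Assume (3). The remaining rules can be stored in $G\le m$ buckets of $\lambda$ bits each, where $m/G$ and $\lambda$ are small, $\lambda\ge2B/\eta$, and*
$$
G\lambda\le(1+O(\eta))\,k\,m\log_2m.
$$
*One control computation maps a key $A$ to a bucket number $h(A)$. Another recovers all rules with key $A$ from $A$ and the contents of that bucket.*

*Proof.* **1. The hash function.** Let $K$ be the least integer with $(1+\eta)^K>m$, and set $G=\lfloor\eta m/(KRB)\rfloor$. By (3), $G\ge1$ and $m/G$ is small. For a key $A$, write $\min A=a_1G+a_0$ with $0\le a_0<G$, and put
$$
y(A)=(a_1,\ A\setminus\{\min A\}).
$$
We encode $y(A)$ as an integer below $(m+1)^k$. Take a prime $P'$ between $(m+1)^{k+1}$ and twice that number. For a uniformly random polynomial $f$ of degree less than $K$ over $\mathbb F_{P'}$, with values read as integers in $[0,P')$, define
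$$
h(A)=\big(a_0+f(y(A))\big)\bmod G.
$$
The pair $(h(A),y(A))$ determines $A$. The values $f(y)\bmod G$ are $K$-wise independent. Each takes any given value with probability at most $1/G+1/P'\le(1+\eta)/G$.

**2. The load of a bucket.** We use the moment argument of Schmidt et al. (1995). Fix a bucket, and let $RX_y$ be the number of its rules with $y(A)=y$. These rules share a key, so $X_y\in[0,1]$ by Lemma 3. The $X_y$ are $K$-wise independent, and their sum $S$ has mean at most $\mu=(1+\eta)m/(GR)$.

Let $U$ be the sum of $X_{y_1}\cdots X_{y_K}$ over ordered tuples of distinct indices. Then $\mathbb EU\le\mu^K$. Summing over one index at a time shows that $U\ge(S-K)^K$ whenever $S\ge K$. By Markov's inequality,
$$
\mathbb P\big(S\ge(1+\eta)\mu+K\big)\le(1+\eta)^{-K}<1/m.
$$
A union bound gives an $f$ for which every bucket holds at most $(1+\eta)^2m/G+KR\le(1+4\eta)m/G$ rules. Fix this $f$.

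**3. The records.** Give each bucket $\lfloor(1+4\eta)m/G\rfloor$ slots. A slot records $|A|$, $|N|$, $a_1$, the at most $k-1$ features of $A\cup N$ other than $\min A$, and $j$. Empty slots have $|A|=0$. By (3), a slot needs
$$
k\ell+\log_2(m/G)+O(k)\le(1+2\eta)\,k\log_2m
$$
bits. This gives the bound on $G\lambda$, and $m/G\ge4B/\eta$ gives the lower bound on $\lambda$.

Evaluating $h$ takes sorting and integer arithmetic. A record in bucket $h(A)$ has key $A$ exactly when its value of $y$ equals $y(A)$, which is a comparison. ∎

### A.4 Separating simultaneous queries

**Lemma 5 (Disjoint recovery sets).** *There is a constant $C_1$ with the following property. For every small $Q\ge1$ there are a set $Z$ of size $g\le C_1Q^{1+\eta}$, a subset $I\subseteq Z$ with $|I|\ge(1-\eta)g$, and a linear code $\mathcal C\subseteq\mathbb F_2^Z$ such that:*

*(a) every element of $\mathbb F_2^I$ extends to a codeword;*

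*(b) given $z_1,\dots,z_Q\in Z$, not necessarily distinct, a control computation finds pairwise disjoint sets $S_1,\dots,S_Q\subseteq Z$ with*
$$
c(z_i)=\sum_{z\in S_i}c(z)\qquad\text{for all }c\in\mathcal C\text{ and }i\le Q.
$$

*Proof.* Choose an integer $d\ge4$ with $d/(d-3)\le1+\eta$. Let $q=2^r$ be the least power of two that exceeds a sufficiently large constant and satisfies $q^{d-3}\ge dQ$. Take $Z=\mathbb F_q^d$, so that $g=q^d\le C_1Q^{1+\eta}$. Let $\mathcal C$ consist of the functions $Z\to\mathbb F_2$ that sum to zero on every affine line.

**1. Dimension.** This step is the argument of Guo et al. (2013). The defining equations have coefficients in $\mathbb F_2$. So $\dim\mathcal C$ equals the dimension over $\mathbb F_q$ of their $\mathbb F_q$-valued solutions.

The monomials $z^a$, $a\in\{0,\dots,q-1\}^d$, are linearly independent functions on $Z$. Let $b=\lceil\log_2(2d)\rceil$. Call $a$ *good* if there are $b$ consecutive binary positions at which every $a_i$ has digit zero. The fraction of exponents that are not good is at most $(1-2^{-bd})^{\lfloor r/b\rfloor}$, which is at most $\eta$ by the choice of $q$.

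We claim that good monomials sum to zero on every line $u+tv$. In characteristic two, $\prod_i(u_i+tv_i)^{a_i}$ is a combination of powers $t^{f_1+\dots+f_d}$, where the nonzero binary digits of $f_i$ are among those of $a_i$. Also, $\sum_{t\in\mathbb F_q}t^f=0$ unless $f$ is a positive multiple of $q-1$.

Suppose that $\sum_if_i$ were such a multiple. A cyclic shift of $r$ binary digits is multiplication by a power of two modulo $q-1$. Shift all the $f_i$ so that their common block of zeros occupies the top positions. The shifted numbers are less than $q/(2d)$ and are not all zero. Their sum therefore lies in $(0,q/2)$ and is divisible by $q-1$, which is impossible.

Thus $\dim\mathcal C\ge(1-\eta)g$. Taking $I$ to index a maximal set of independent columns of a generator matrix proves (a).

**2. Disjoint lines.** For $v\in\{1\}\times\mathbb F_q^{d-1}$, the punctured line $S(z,v)=\{z+tv:t\ne0\}$ is a recovery set for $z$. For fixed $z$, these $q^{d-1}$ sets are pairwise disjoint.

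A *seed* is a family of independent uniform directions $v_{i,a}$, for $i\le Q$ and $a\le d$. It gives query $i$ the $d$ candidates $S(z_i,v_{i,a})$. Call a candidate *free* if it meets no candidate of any other query. Those other candidates cover at most $dQq\le q^{d-2}$ points. Conditionally on them, the candidates of $i$ fail to be free independently, each with probability at most $1/q$. So every query has a free candidate with probability at least $1-Qq^{-d}\ge1/2$.

**3. A deterministic circuit.** As in Adleman (1978), draw $Q\log_2g+1$ independent seeds. There are $g^Q$ tuples of queries. By a union bound, we can fix the seeds so that every tuple has a successful one.

Each intersection test depends on two queries only, so it is a disjunction of at most $g^2$ conjunctions. The circuit performs all tests in parallel. It selects the first successful seed, and then the first free candidate of each query. It has constant depth and small size, and the selected sets are disjoint. ∎

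### A.5 Storing data in consecutive layers

**Lemma 6 (Memory bank).** *Let $p$ be small, let $w\le m^2$ be a multiple of $p$, and let $t\ge1$. A block of $w$ neurons in each of $t+1$ consecutive layers can store $\min\{m,tw^2/p\}$ arbitrary pages of $\lfloor p\log_2(2B+1)\rfloor$ bits, and return the page whose number is given in binary. All weights lie in $\{-B,\dots,B\}$. The bank needs a small number of control neurons per layer, and a constant number of control layers before and after the block.*

*Proof.* **1. Storage.** Index the neurons of each layer of the block by pairs $i=(\rho,j)\in[w/p]\times[p]$. Let $i_\beta$ range over the binary digits of $\rho$ followed by those of $j$, with at least one digit for each. Let $M^1,\dots,M^t$ be the $w\times w$ weight matrices inside the block.

A page has an address $(\tau,c,\rho)$, obtained from its number by division with remainder. It occupies the $p$ entries $M^\tau_{(\rho,j),c}$, $j\in[p]$. We choose these entries so that the numbers $M^\tau_{(\rho,j),c}+B$ are the digits of the page in base $2B+1$.

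**2. Addressing.** For $\sigma=0,\dots,t$, the neurons of the block compute
$$
z^\sigma_i=\mathrm{ReLU}\Big(\sum_{i'}M^\sigma_{i,i'}z^{\sigma-1}_{i'}+a^\sigma-\sum_\beta V^\sigma_{\beta,i_\beta}\Big),
$$
where the first sum is absent for $\sigma=0$. Here $a^\sigma$ and $V^\sigma_{\beta,b}$, $b\in\{0,1\}$, are control neurons of the preceding layer. Put $H=2pB^2$. To read the page $(\tau,c,\rho)$, we give them the following values.

- If $\sigma=\tau-1$, then $a^\sigma=1$ and $V^\sigma_{\beta,b}=H\,\mathbf 1_{\{b\ne c_\beta\}}$.
- If $\sigma=\tau$, then $a^\sigma=B$. On the digit positions of $\rho$ we set $V^\sigma_{\beta,b}=H\,\mathbf 1_{\{b\ne\rho_\beta\}}$, and on those of $j$ we set $V^\sigma_{\beta,b}=0$.
- Otherwise, $a^\sigma=0$ and every $V^\sigma_{\beta,b}$ equals $H$.

The address is carried along the block. For each $\sigma$, a separate network from Lemma 1 computes these small integers from it, finishing just before layer $\sigma$. These networks have constant depth, so only a constant number of them meet any one layer.

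**3. Reading.** All layers before $\tau-1$ are zero, and $z^{\tau-1}$ is the indicator vector of $c$. In layer $\tau$,
$$
z^\tau_{(\rho,j)}=M^\tau_{(\rho,j),c}+B\in[0,2B]\qquad(j\in[p]).
$$
All other neurons of that layer vanish, because $H\ge2B$. Each neuron of layer $\tau+1$ receives at most $2pB^2=H$ from the block, so that layer and all later ones are zero.

For each $j\in[p]$, a control neuron keeps the running sum of $z^\sigma_{(\rho',j)}$ over all $\sigma$ and $\rho'$. Its final value is the $j$th digit of the page, plus one if $c$ has second component $j$. A control computation subtracts this known term and converts the digits to binary. ∎

### A.6 Proof of Theorem 1

We use the embeddings of Lemma 2.

If $n\ge m^2$, recover the list of active features and test each rule with its own control computation. Then take an OR for each target, and add the embeddings of the active targets. This needs constant depth and width $m$ times a small quantity. Since $n\ge m\Lambda^{C/2}$, the network fits. From now on $n<m^2$, so (3) holds.

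**1. Contents of the banks.** Take the table of Lemma 4. Apply Lemma 5 with $Q=s^k$, so that $g\le C_1s^{k+\varepsilon}$. We use one bank for each element of $Z$.

Number the elements of $I$, and store bucket $h$ as page $\lfloor h/|I|\rfloor$ of bank $h\bmod|I|$. Unused pages of these banks are zero. For each page number and bit position, extend the bits indexed by $I$ to a codeword. This defines the contents of the other banks.

Each bank holds $\lceil G/|I|\rceil\le m$ pages of $p=\lceil\lambda/\log_2(2B+1)\rceil$ digits. By (3), $G\ge m^{1-\eta}\ge g/\eta$. Also $\log_2(2B+1)\le2B\le\eta\lambda$. Hence the total number of digits is
$$
g\,p\,\lceil G/|I|\rceil\le(1+O(\eta))\,\frac{km\log m}{\log(2B+1)}. \tag{4}
$$

**2. The forward pass.** On input $e(x)$, the network does the following.

1. It lists the elements of $x$, and then the nonempty subsets of $x$ of size at most $k$. There are at most $Q$ of these. Unused positions in the list hold dummy queries, whose answers are ignored.
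2. For the $i$th subset $A_i$, it computes $h(A_i)$, and from it a bank $z_i$ and a page number.
3. It computes the disjoint sets $S_i$ of Lemma 5. Every bank in $S_i$ receives the page number of query $i$. The remaining banks receive page number zero.
4. Each bank returns its one requested page, by Lemma 6.
5. It adds the pages from $S_i$ modulo two, which gives bucket $h(A_i)$. It extracts the rules with key $A_i$ and keeps those with $N\cap x=\emptyset$.
6. It encodes the set of their targets, by Lemma 2(b).

If $x$ is $s$-sparse, the rules kept are exactly those that fire. The output is therefore $e(F(x))$.

Apart from the blocks of the banks, all stages have constant depth and small width. Their results are carried forward with weight one. By (3), they use at most $\eta n$ neurons per layer. They leave $L'\ge(1-\eta)L$ consecutive layers for the blocks, since $L\ge C$.

**3. Placing the banks.** Set
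$$
\nu=\min\{g,\lfloor\eta L'\rfloor\},\qquad b=\lceil g/\nu\rceil,\qquad t=\lfloor L'/\nu\rfloor-1.
$$
Let $w$ be the largest multiple of $p$ not exceeding $(1-\eta)n/b$. Form $b$ parallel tracks of width $w$. Each track holds up to $\nu$ banks in sequence, and each bank takes $t+1$ layers. All $g$ banks fit.

Since $L'/\nu\ge1/\eta$, we have $t\ge(1-2\eta)L'/\nu$. Since $bp\le gp\le\eta n$, we have $w\ge(1-2\eta)n/b$. Therefore
$$
g\,t\,w^2\ge(1-2\eta)^4\,Ln^2\,\frac{g}{\nu b^2}.
$$
If $\nu=g$, the last fraction equals one. Otherwise $b\le2g/\nu$ and $\nu\ge\eta L/4$, so that $\nu b^2/g\le16g/(\eta L)$. In both cases, for $C\ge16C_1/\eta$,
$$
g\,t\,w^2\ge(1-2\eta)^4\,\frac{Ln^2}{1+Cs^{k+\varepsilon}/L}. \tag{5}
$$

For $\eta$ small enough in terms of $\varepsilon$, assumption (2) makes the right side of (5) at least the right side of (4). Thus $tw^2/p\ge\lceil G/|I|\rceil$, and every bank has room for its pages. ∎

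## Appendix B. Proofs of impossibility

### B.1 Proof of Theorem 2

Let $M=\binom mk$, so that $M\ge m$ and $M\ge(m/k)^k$. Then
$$
|\mathcal A_{m,k}|=M(M-1)\cdots(M-m+1)\ge(M/e)^m\ge\exp\big(km\log m-O_k(m)\big).
$$
Every $k$-set is $s$-sparse for every $F\in\mathcal A_{m,k}$, and the values of $F$ on the $k$-sets determine $F$. It therefore suffices to show that the networks produce at most $e^T$ patterns of thresholded readouts on these $M$ inputs.

For (a), there are only $(2B+1)^{Ln(n+1)}$ networks.

For (b), we follow the layerwise counting of Bartlett et al. (1998). Let $J=Ln(n+1)$ be the number of parameters. By Warren's bound, $U\ge J$ polynomials of degree at most $\Delta$ in $J$ real variables take at most $(8e\Delta U/J)^J$ sign patterns in $\{-,0,+\}^U$ (Goldberg and Jerrum, 1995). After padding, this gives the bound $(8e\Delta U)^J$ for every $U\ge1$.

Fix the signs of all preactivations in the first $i-1$ layers, on all $M$ inputs. The $nM$ preactivations of layer $i$ are then polynomials of degree at most $L$ in the parameters. Once the signs in all layers are fixed, the same is true of the $mM$ readouts minus $1/2$. The number of patterns is therefore at most
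$$
(8eLm^{k+1})^{(L+1)J}=\exp\big(O_k(L^2n^2\log m)\big).\qquad∎
$$

### B.2 Proof of Proposition 1

We sum the target scores and bound the sum uniformly over the weights, as Giorlandino et al. (2026) do for single queries to a linear memory.

The score matrices $X=(\langle r_j,We_i\rangle)_{j,i}$ form a linear space $\mathcal V$ of dimension at most $n^2$. Let $\Pi$ be the matrix of a permutation for which the hypothesis holds, and write $X=\Pi+\Delta$. In each row of $\Delta$, any set of at most $s$ entries has sum at most $1/4$ in absolute value.

The squares of the $s$ largest positive entries of a row thus sum to at most $1/16$, and the same holds for the $s$ most negative entries. All other entries have absolute value at most $1/(4s)$. Since $s^2\le m$,
$$
\|\Delta\|_F^2\le m\Big(\frac18+\frac{m}{16s^2}\Big)\le\frac{m^2}{4s^2},
\qquad
\|X\|_F\le\sqrt m+\frac m{2s}\le\frac{3m}{2s}.
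$$

Averaging over $s$-subsets shows that every row sum of $\Delta$ is at most $m/(4s)$ in absolute value. With $\Pi_0=\Pi-\mathbf 1\mathbf 1^\top/m$, we get
$$
\langle X,\Pi_0\rangle\ge(m-1)-\frac m4-\frac m{4s}\ge\frac m2.
$$
So the orthogonal projection of $\Pi_0$ onto $\mathcal V$ has norm at least $s/3$.

For a uniform permutation, $\Pi_0$ has mean zero and covariance $(m-1)^{-1}(\mathrm I-\mathbf 1\mathbf 1^\top/m)^{\otimes2}$. Its projection onto $\mathcal V$ thus has mean squared norm at most $n^2/(m-1)$. The hypothesis holds for at least half of the permutations, so $s^2/18\le n^2/(m-1)$. For $m\ge8$ this gives $n\ge s\sqrt m/5$. ∎
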